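# A Short Proof of the Approximate Policy Iteration Bounds for Actor-Critic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Maguluri (2022) showed that natural policy gradient, Boltzmann and $\epsilon$-greedy updates converge geometrically, up to the error of the critic. They deduced an $\tilde{\mathcal O}(\epsilon^{-2})$ sample complexity under off-policy sampling and linear function approximation. We give a short, self-contained proof of both results. For the actor, we compare the new policy with one step of value iteration. The shortfall satisfies a one-line inequality in terms of itself, so no policy improvement lemma is needed. For the critic, one induction in the mean-square norm replaces the theory of generalized Bellman operators and an external stochastic approximation theorem. We recover or improve every constant in the two bounds, with one necessary correction: the constant-stepsize term as originally stated is valid exactly when $\gamma\ge 1/2$, and we obtain its optimal form for all $\gamma$.

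## 1 Introduction

An actor-critic algorithm alternates between estimating the $Q$-function of a policy and moving that policy toward the greedy one. When the move is large, the algorithm resembles policy iteration (PI). Chen and Maguluri (2022), cited below as [CM], made this resemblance quantitative. Their main theorem ([CM], Section 2.2) bounds the optimality gap of the last policy for an arbitrary critic. Their combined theorem ([CM], Section 4) specializes it to an off-policy, multi-step temporal-difference (TD) critic.

This paper reproves both theorems from elementary properties of the Bellman operators and of Markov chains. The contributions are as follows.

*The Actor without Policy Improvement.* The usual argument first shows that $\pi_{t+1}$ is not much worse than $\pi_t$, and then uses this in a second comparison with the optimum. We bound a single quantity, the largest entry of $\mathcal HQ^{\pi_t}-Q^{\pi_{t+1}}$, where $\mathcal H$ is the Bellman optimality operator. The update rules enter through one application of Jensen's inequality. The whole proof of the main theorem is Section 5.1.

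*The Critic by One Induction.* The critic of [CM] is ordinary $n$-step TD-learning for a mixture policy, so its mean update has a closed form. Treating the iterates as points of a Hilbert space, we control the discretization error and the Markovian noise by the same substitution.

*The Optimal Constant.* The constant-stepsize bound of [CM] contains the term $2\gamma/(\beta(1-\gamma)^2)$. We prove it with numerator $1$, and show that no smaller numerator works for any $\gamma$.

### 1.1 Related Literature

**Approximate Policy Iteration.** The one-step recursion (9) below is classical (Bertsekas and Tsitsiklis, 1996, Section 6.2), and we claim only a shorter derivation. That book, like [CM], first bounds $Q^{\pi_t}-Q^{\pi_{t+1}}$ or its state-value analogue. The shortest earlier derivation we know, in the lecture notes of Szepesvári, bounds this difference through the value difference identity. Our proof needs neither that step nor that identity.

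**Natural Policy Gradient.** The link with PI goes back to Kakade (2001), and was used to prove geometric rates by Bhandari and Russo (2021) and Khodadadian et al. (2021). Johnson et al. (2023) treat policy mirror descent through the three-point inequality and the monotonicity of the iterates. Nanda and Chen (2026) handle prespecified stepsizes with smoothed Bellman operators, again starting from a monotone improvement lemma. These last two works have different hypotheses, and our results do not subsume theirs.

**TD-Learning.** For the critic, [CM] rely on the operator bounds of Chen et al. (2021) and the stochastic approximation theorem of Chen et al. (2019). We borrow two ideas instead. One is conditioning a mixing time into the past (Bhandari et al., 2018; Srikant and Ying, 2019). The other is induction on a mean-square bound, due to Mitra (2024), whose analysis is the simplest we know. Mitra's proof uses a separate growth estimate for the first iterates, a variance term, and a four-term decomposition of the noise. Here the first iterates fall under the same induction, and one inequality, (12), does the work of the other two.

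### 1.2 Background on Reinforcement Learning

Consider a Markov decision process (MDP) with finite state and action spaces $\mathcal S,\mathcal A$, transition probabilities $P_a(s,s')$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. For a policy $\pi$, let $P_\pi$ be the stochastic matrix on state-action pairs with entries $P_a(s,s')\pi(a'|s')$, and let $Q^\pi=\sum_{i\ge0}(\gamma P_\pi)^i\mathcal R$. Let $Q^*$ be the optimal $Q$-function, and define
$$\mathcal H_\pi Q=\mathcal R+\gamma P_\pi Q,\qquad [\mathcal HQ](s,a)=\mathcal R(s,a)+\gamma\sum_{s'}P_a(s,s')\max_{a'}Q(s',a').$$
Inequalities between vectors are entrywise, and scalars stand for constant vectors. We use the textbook facts that both operators are $\gamma$-contractions in $\|\cdot\|_\infty$ and that
$$Q^\pi=\mathcal H_\pi Q^\pi\le\mathcal HQ^\pi,\qquad Q^*=\mathcal HQ^*,\qquad 0\le Q^*-Q^\pi\le\frac{\gamma}{1-\gamma}.\tag{1}$$
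The last bound holds because the first reward does not depend on the policy.

## 2 The Actor for Policy Improvement

### 2.1 Policy Update Rules

The policy $\pi_0$ is uniform. In round $t$, a critic returns an arbitrary, possibly random, estimate $Q_t$ of $Q^{\pi_t}$. Let $a_{t,s}$ maximize $Q_t(s,\cdot)$. The actor applies one of the following rules with a positive stepsize.

**Natural Policy Gradient and Boltzmann Softmax.** Set
$$\pi_{t+1}(a|s)\propto p_t(a|s)\,e^{\beta_tQ_t(s,a)},$$
where $p_t=\pi_t$ for natural policy gradient and $p_t$ is uniform for the Boltzmann rule. Put $C_t=\log(1/\min_sp_t(a_{t,s}|s))$, which is $\log|\mathcal A|$ for the Boltzmann rule.

**$\epsilon$-Greedy.** At state $s$, the policy $\pi_{t+1}$ draws a uniform action with some probability at most $1/\beta_{t,s}$, and otherwise plays $a_{t,s}$. Put $C_{t,s}=2\max_a|Q_t(s,a)|$.

In [CM], the exploration probability is $\beta_{t,s}$ in the displayed rule and $1/\beta_{t,s}$ in the proof. Our formulation covers both, since a positive probability is at most its reciprocal.

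### 2.2 Finite-Time Analysis

The stepsize conditions are those of [CM]. For the $\epsilon$-greedy rule they are imposed at each state, on $\beta_{t,s}$ and $C_{t,s}$.

**Condition 1 (Constant Stepsize).** For some fixed $\beta>0$, $\beta_t\ge\gamma\beta C_t$ for all $t$.

**Condition 2 (Increasing Stepsizes).** $\beta_t\ge C_t/\gamma^{2t-1}$ for all $t$.

**Theorem 1.** *For $T\ge1$, let*
$$N_1=\gamma^T\|Q^*-Q^{\pi_0}\|_\infty,\qquad N_2=\frac{2\gamma}{1-\gamma}\sum_{t=0}^{T-1}\gamma^{T-1-t}\,\mathbb E\|Q^{\pi_t}-Q_t\|_\infty.$$
*The following hold for each of the three rules.*

*(1) Under Condition 1,*
$$\mathbb E\|Q^*-Q^{\pi_T}\|_\infty\le N_1+N_2+\frac{1}{\beta(1-\gamma)^2}.$$

*(2) Under Condition 2,*
$$\mathbb E\|Q^*-Q^{\pi_T}\|_\infty\le N_2+\frac{2\gamma^T}{(1-\gamma)^2}.$$

Part (2) is the bound of [CM] with the term $N_1$ removed. In particular, natural policy gradient with an exact critic has optimality gap at most $2\gamma^T/(1-\gamma)^2$.

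In part (1), [CM] have $2\gamma$ in place of the numerator $1$. That factor appears when their recursion is unrolled, but it is absent from the recursion itself. Theorem 1 implies their bound when $\gamma\ge1/2$, and Appendix B shows that their bound fails for every $\gamma<1/2$.

## 3 The Critic for Policy Evaluation

### 3.1 The Algorithm

Let $\Phi$ be a matrix of full column rank whose rows $\phi(s,a)^\top$ satisfy $\|\phi(s,a)\|_1\le1$. The data form one trajectory $\{(S_k,A_k)\}$ of a behavior policy $\pi_b$.

**Assumption 1.** All probabilities $\pi_b(a|s)$ are positive, and the chain $\{S_k\}$ is irreducible and aperiodic.

Given a target policy $\pi$ and $\lambda\in[0,1]^{\mathcal S}$, the $\lambda$-averaged $Q$-trace algorithm of [CM] uses the factors
$$\rho(s,a)=\frac{\tilde\pi(a|s)}{\pi_b(a|s)},\qquad\text{where}\quad\tilde\pi(\cdot|s)=\lambda(s)\pi(\cdot|s)+(1-\lambda(s))\pi_b(\cdot|s).$$
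Write $\phi_k,\rho_k,\mathcal R_k$ for the values at $(S_k,A_k)$. Let $z_{k,i}=\gamma^i\rho_{k+1}\cdots\rho_{k+i}$, with $z_{k,0}=1$. The algorithm starts from $w_0=0$ and iterates $w_{k+1}=w_k+\alpha F_k(w_k)$, where
$$F_k(w)=\phi_k\sum_{i=0}^{n-1}z_{k,i}\big(\mathcal R_{k+i}+\gamma\rho_{k+i+1}\phi_{k+i+1}^\top w-\phi_{k+i}^\top w\big).$$
The sum telescopes:
$$F_k(w)=\phi_k\Big(\sum_{i=0}^{n-1}z_{k,i}\mathcal R_{k+i}+z_{k,n}\phi_{k+n}^\top w-\phi_k^\top w\Big).\tag{2}$$

### 3.2 The Projected Bellman Equation

Let $\mu$ be the stationary distribution of $\{S_k\}$, and let $\bar F(w)$ be the mean of $F_k(w)$ when $S_k\sim\mu$. Let $D$ be the diagonal matrix with entries $\mu(s)\pi_b(a|s)$, and let $M=(\gamma P_{\tilde\pi})^n$.

The factors $\rho$ turn expectations under $\pi_b$ into expectations under $\tilde\pi$. Since $\sum_{i<n}(\gamma P_{\tilde\pi})^i\mathcal R=(I-M)Q^{\tilde\pi}$, Eq. (2) gives
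$$\bar F(w)=\Phi^\top D\big(\mathcal H_{\tilde\pi}^n(\Phi w)-\Phi w\big)=\Phi^\top D(I-M)(Q^{\tilde\pi}-\Phi w).\tag{3}$$
Thus $\bar F(w)=0$ is the projected Bellman equation for $\mathcal H^n_{\tilde\pi}$. We call its solution $w^\pi$. In the notation of [CM], $w^\pi=w^\pi_{c,\rho}$ and $Q^{\tilde\pi}=Q^\pi_{c,\rho}$.

Let $D_{\min}$ be the least diagonal entry of $D$, and let $\lambda_{\min}\in(0,1]$ be the least eigenvalue of $\Phi^\top D\Phi$. As in [CM], we take $n$ large enough that $\gamma_c:=\gamma^n/\sqrt{D_{\min}}<1$. Fix a constant $L\ge1+(\gamma\max_{s,a}\rho(s,a))^n$, and put
$$\kappa=(1-\gamma_c)\lambda_{\min}\le1,\qquad B=\frac1{(1-\gamma)\sqrt\kappa}.$$

**Lemma 1.** *The map $\bar F$ has a unique zero $w^\pi$, and $\|w^\pi\|_2\le B$. Each $F_k$ is $L$-Lipschitz in $\|\cdot\|_2$. Moreover,*
$$(w-w^\pi)^\top\bar F(w)\le-\kappa\|w-w^\pi\|_2^2\quad\text{for all }w,\tag{4}$$
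$$\mathbb E\big[\|F_k(0)\|_2^2\mid S_k\big]\le(2LB)^2.\tag{5}$$

The proof is in Appendix A. It matters that (5) is a mean-square bound. The pathwise bound on $\|F_k(0)\|_2$ used in [CM] is $\sum_{i<n}(\gamma\max\rho)^i$, which can be much larger than $L$.

### 3.3 Finite-Sample Analysis

Let $t_\alpha$ be the least $k$ such that the law of $S_k$ is within $\alpha$ of $\mu$ in total variation, from every initial state. Put $\tau=t_\alpha+n+1$.

**Theorem 2.** *Suppose that Assumption 1 holds, $\gamma_c<1$, and $\alpha\tau\le\kappa/(130L^2)$. Then, for every initial state and every $K\ge0$,*
$$\big(\mathbb E\|w_K-w^\pi\|_2^2\big)^{1/2}\le2B(1-\kappa\alpha)^{(K-\tau)/2}+9LB\sqrt{\alpha\tau/\kappa}.$$

The proof uses only that $\pi_b\rho$ is a policy, so it also covers the two-sided $Q$-trace as normalized in [CM]. Theorem 2 is the estimate that the combined bound requires. We do not reprove the stand-alone critic theorems of [CM], which also allow other initializations, factors and stepsizes.

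## 4 The Sample Complexity of Policy-Based Methods

Split the trajectory into consecutive blocks of $K+n$ samples. In round $t$, run $K$ critic steps on block $t$ with target $\pi_t$, starting from zero. Call the output $\hat w_t$, and give $Q_t=\Phi\hat w_t$ to the actor, whose stepsize may depend on the data seen so far. This is the algorithm of [CM], Section 4. Its log-linear update $\theta_{t+1}=\theta_t+\beta_t\hat w_t$ is the natural policy gradient rule of Section 2.1.

The constant $L$ must be valid in every round; $1+(\gamma/\min_{s,a}\pi_b(a|s))^n$ always is. Define
$$\mathcal E_{\rm approx}=\sup_\pi\|Q^{\tilde\pi}-\Phi w^\pi\|_\infty,\qquad \mathcal E_{\rm bias}=\mathbb E\max_{t\le T,\,s}(1-\lambda(s))\|\pi_t(\cdot|s)-\pi_b(\cdot|s)\|_1.$$
These are the quantities of [CM]. The expectation appears because the policies are random.

**Theorem 3.** *Under the hypotheses of Theorem 2, both parts of Theorem 1 hold with $N_2$ replaced by*
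$$\frac{2\gamma\mathcal E_{\rm approx}}{(1-\gamma)^2}+\frac{2\gamma^2\mathcal E_{\rm bias}}{(1-\gamma)^4}+\frac{4(1-\kappa\alpha)^{(K-\tau)/2}}{(1-\gamma)^3\sqrt\kappa}+\frac{18L\sqrt{\alpha\tau}}{(1-\gamma)^3\kappa}.\tag{6}$$

The combined theorem of [CM] has $6$ and $70$ in place of $4$ and $18$. Its constant-stepsize term is printed with $\beta$ in the numerator, but the accompanying text identifies it with the term discussed after Theorem 1.

**Corollary 1.** *Let $\lambda\equiv1$ and $\epsilon\in(0,1)$. Assume either Condition 2, or Condition 1 with $\beta\ge6/(\epsilon(1-\gamma)^2)$. Then an expected gap of at most $\epsilon+2\gamma\mathcal E_{\rm approx}/(1-\gamma)^2$ is reached with*
$$\mathcal O\left(\frac{L^2n}{\epsilon^2(1-\gamma)^7\kappa^3}\,\log^3\frac{2L}{\epsilon(1-\gamma)\kappa}\right)$$
*samples. The implied constant depends only on the mixing of the behavior chain.*

## 5 Proof of the Main Results

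### 5.1 Proof of Theorem 1

The argument is pathwise. Let $\eta_t=1/\beta$ under Condition 1 and $\eta_t=\gamma^{2t}$ under Condition 2. Either condition then reads $\gamma C_t/\beta_t\le\eta_t$.

**Step One.** Fix a state $s$. Let $g(a)=Q_t(s,a_{t,s})-Q_t(s,a)$, and let $\bar g$ be its mean under $\pi_{t+1}(\cdot|s)$. For the $\epsilon$-greedy rule, $\bar g\le C_{t,s}/\beta_{t,s}$, because $g\le C_{t,s}$ and $g(a_{t,s})=0$. For the other rules, $\pi_{t+1}(a|s)=p_t(a|s)e^{-\beta_tg(a)}/Z$ with normalizer $Z\ge p_t(a_{t,s}|s)$. Jensen's inequality gives
$$e^{\beta_t\bar g}\le\sum_a\pi_{t+1}(a|s)e^{\beta_tg(a)}=\frac1Z\le e^{C_t}.$$
In all cases $\gamma\bar g\le\eta_t$ at every state, so $\mathcal HQ_t\le\mathcal H_{\pi_{t+1}}Q_t+\eta_t$. Since both operators are $\gamma$-contractions,
$$\mathcal HQ^{\pi_t}\le\mathcal H_{\pi_{t+1}}Q^{\pi_t}+\xi_t,\qquad\xi_t:=\eta_t+2\gamma\|Q^{\pi_t}-Q_t\|_\infty.\tag{7}$$

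**Step Two.** Let $m$ be the largest entry of $\mathcal HQ^{\pi_t}-Q^{\pi_{t+1}}$. By (7), and then by $Q^{\pi_t}\le\mathcal HQ^{\pi_t}$,
$$\mathcal HQ^{\pi_t}-Q^{\pi_{t+1}}\le\xi_t+\gamma P_{\pi_{t+1}}(Q^{\pi_t}-Q^{\pi_{t+1}})\le\xi_t+\gamma m.\tag{8}$$
Hence $m\le\xi_t/(1-\gamma)$. Since $0\le Q^*-Q^{\pi_{t+1}}\le\mathcal HQ^*-\mathcal HQ^{\pi_t}+m$, the gaps $\zeta_t=\|Q^*-Q^{\pi_t}\|_\infty$ satisfy
$$\zeta_{t+1}\le\gamma\zeta_t+\frac{\xi_t}{1-\gamma}.\tag{9}$$
Unrolling (9) from $t=0$ and taking expectations proves part (1). For part (2), unroll from $t=1$ and use $\zeta_1\le\gamma/(1-\gamma)$:
$$\mathbb E\zeta_T\le\frac{\gamma^T}{1-\gamma}+N_2+\sum_{t\ge1}\frac{\gamma^{T-1+t}}{1-\gamma}\le N_2+\frac{2\gamma^T}{(1-\gamma)^2}.\qquad\blacksquare$$

### 5.2 Proof of Theorem 2

For random vectors, write $\langle X,Y\rangle=\mathbb E[X^\top Y]$ and $\|X\|=\langle X,X\rangle^{1/2}$. Put
$$e_k=w_k-w^\pi,\qquad G=5LB,\qquad\delta=\alpha\tau G,\qquad v=\frac{15LB\delta}\kappa=\frac{75L^2B^2\alpha\tau}{\kappa}.$$
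The stepsize hypothesis gives $\delta\le B$, $v\le B^2$ and $2\kappa\alpha<1$.

We show by induction that $\|e_k\|\le2B$. Lemma 1 gives $\|e_0\|\le B$. Suppose the claim holds up to index $k$. For $i\le k$ we then have $\|w_i\|\le3B$, so $\|F_i(w_i)\|\le2LB+L\|w_i\|\le G$ by Lemma 1. Therefore
$$\|e_i-e_{i'}\|\le\delta\qquad\text{whenever }i,i'\le k+1\text{ and }|i-i'|\le\tau.\tag{10}$$
If $k<\tau$, this already gives $\|e_{k+1}\|\le B+\delta\le2B$.

If $k\ge\tau$, let $j=k+1-\tau$ and condition on the trajectory up to $S_{j+n}$. This fixes $w_j$. Since $k=j+n+t_\alpha$, the conditional law of $S_k$ is within $\alpha$ of $\mu$ in total variation.

For fixed $w$, the function $s\mapsto\mathbb E[F_k(w)\mid S_k=s]$ has $\mu$-average $\bar F(w)$ and Euclidean norm at most $2LB+L\|w\|_2$. By the Markov property, the conditional mean of $F_k(w_j)$ is thus within $2\alpha(2LB+L\|w_j\|_2)$ of $\bar F(w_j)$. This error has mean-square norm at most $2\alpha G\le2\delta$. By (4) and Cauchy–Schwarz,
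$$\langle e_j,F_k(w_j)\rangle\le-\kappa\|e_j\|^2+4B\delta\le-\kappa\|e_k\|^2+8B\delta.\tag{11}$$
The last step uses $\kappa\le1$ and $\|e_k\|^2-\|e_j\|^2\le4B\delta$, which follows from (10).

Now write the increment of $\|e_k\|^2$ exactly, and use (10) to replace every iterate in it by the $j$-th:
$$\begin{aligned}\frac{\|e_{k+1}\|^2-\|e_k\|^2}{2\alpha}&=\Big\langle\frac{e_k+e_{k+1}}2,\,F_k(w_k)\Big\rangle\\&\le\langle e_j,F_k(w_j)\rangle+\delta G+2B\cdot L\delta\\&\le-\kappa\|e_k\|^2+15LB\delta.\end{aligned}\tag{12}$$
That is,
$$\|e_{k+1}\|^2\le(1-2\kappa\alpha)\|e_k\|^2+2\kappa\alpha\,v.$$
The right-hand side is a convex combination of numbers at most $4B^2$, which closes the induction.

Iterating the same inequality gives $\|e_K\|^2\le4B^2(1-2\kappa\alpha)^{K-\tau}+v$ for $K\ge\tau$, and the theorem follows on taking square roots. For $K<\tau$, it follows from $\|e_K\|\le2B$. $\blacksquare$

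### 5.3 Proof of Theorem 3 and Corollary 1

Subtracting the Bellman equations of $\pi$ and $\tilde\pi$ gives $Q^\pi-Q^{\tilde\pi}=\gamma P_\pi(Q^\pi-Q^{\tilde\pi})+\gamma(P_\pi-P_{\tilde\pi})Q^{\tilde\pi}$. Hence
$$\|Q^\pi-Q^{\tilde\pi}\|_\infty\le\frac\gamma{(1-\gamma)^2}\max_s\|\pi(\cdot|s)-\tilde\pi(\cdot|s)\|_1.$$
Since $\pi-\tilde\pi=(1-\lambda)(\pi-\pi_b)$ and $\|\Phi u\|_\infty\le\|u\|_2$, the triangle inequality yields
$$\mathbb E\|Q^{\pi_t}-Q_t\|_\infty\le\frac{\gamma\mathcal E_{\rm bias}}{(1-\gamma)^2}+\mathcal E_{\rm approx}+\mathbb E\|\hat w_t-w^{\pi_t}\|_2.$$
Condition on the history up to the first state of block $t$. Then $\pi_t$ is fixed and the block is a trajectory of $\pi_b$, so Theorem 2 bounds the last term. The weights in $N_2$ sum to at most $2\gamma/(1-\gamma)^2$, so $N_2$ is at most (6). This proves Theorem 3.

For the corollary, note that $\mathcal E_{\rm bias}=0$, and put $h=(\epsilon\kappa(1-\gamma)^3/(54L))^2$. A finite irreducible aperiodic chain has $t_\alpha=\mathcal O(\log(1/\alpha))$ as $\alpha\to0$ (Levin and Peres, 2017, Theorem 4.9). We can therefore arrange $\alpha\tau\le h$ with $1/\alpha=\mathcal O((n+\log(1/h))/h)$. This meets the stepsize hypothesis and makes the last term of (6) at most $\epsilon/3$.

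Taking $K=\tau+\lceil\log(1/h)/(\kappa\alpha)\rceil$ makes the third term at most $\epsilon/3$. Taking $T=\lceil\log(1/h)/(1-\gamma)\rceil$ does the same for the sum of the actor terms. The number of samples is
$$T(K+n)=\mathcal O\left(\frac{n\log^3(1/h)}{(1-\gamma)\kappa h}\right).\qquad\blacksquare$$

## 6 Conclusion

The two main bounds of [CM] rest on inequalities (8) and (12). The first says that a nearly greedy policy does nearly as well as one step of value iteration. The second says that the critic iterates may be treated as constant over one mixing time. Since (8) uses nothing about the update except (7), it applies to any other nearly greedy rule.

## References

Bertsekas, D. P. and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Bhandari, J. and Russo, D. (2021). On the linear convergence of policy gradient methods for finite MDPs. arXiv:2007.11120.

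Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450.

Chen, Z. and Maguluri, S. T. (2022). An approximate policy iteration viewpoint of actor-critic algorithms. arXiv:2208.03247. All comparisons refer to the arXiv text.

Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2021). Finite-sample analysis of off-policy TD-learning via generalized Bellman operators. *NeurIPS*.

Chen, Z., Zhang, S., Doan, T. T., Clarke, J.-P., and Maguluri, S. T. (2019). Finite-sample analysis of nonlinear stochastic approximation with applications in reinforcement learning. arXiv:1905.11425.

Johnson, E., Pike-Burke, C., and Rebeschini, P. (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. arXiv:2302.11381.

Kakade, S. (2001). A natural policy gradient. *NeurIPS*.

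Khodadadian, S., Jhunjhunwala, P. R., Varma, S. M., and Maguluri, S. T. (2021). On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

Mitra, A. (2024). A simple finite-time analysis of TD learning with linear function approximation. arXiv:2403.02476.

Nanda, P. and Chen, Z. (2026). Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671.

Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. arXiv:1902.00923.

Szepesvári, C. *RL Theory* lecture notes, University of Alberta. Lecture on approximate policy iteration.

# Appendices

## A Proof of Lemma 1

**The drift.** Let $\|x\|_D^2=x^\top Dx$. The norm comparison of [CM] reads $\|Mx\|_D\le\gamma^n\|x\|_\infty\le\gamma_c\|x\|_D$. Hence, for every $u$,
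$$u^\top\Phi^\top D(I-M)\Phi u\ge(1-\gamma_c)\|\Phi u\|_D^2\ge\kappa\|u\|_2^2.$$
By (3), the affine map $\bar F$ therefore has a unique zero and satisfies (4).

**The size of $w^\pi$.** Let $y=\Phi w^\pi$ and $r=Q^{\tilde\pi}-y$. The equation $(w^\pi)^\top\bar F(w^\pi)=0$ gives $y^\top Dr=y^\top DMr\ge-\gamma_c\|y\|_D\|r\|_D$. Thus
$$\frac1{(1-\gamma)^2}\ge\|y+r\|_D^2\ge\|y\|_D^2-2\gamma_c\|y\|_D\|r\|_D+\|r\|_D^2\ge(1-\gamma_c^2)\|y\|_D^2\ge\kappa\|w^\pi\|_2^2.$$

**The noise.** By (2), $F_k$ is Lipschitz with constant $1+z_{k,n}\le L$. For $i\le n$ we have $0\le z_{k,i}\le L$ and $\mathbb E[z_{k,i}\mid S_k]=\gamma^i$, so $\mathbb E[z_{k,i}^2\mid S_k]\le L\gamma^i$. By Minkowski's inequality,
$$\mathbb E\big[\|F_k(0)\|_2^2\mid S_k\big]^{1/2}\le\sum_{i<n}\sqrt{L\gamma^i}\le\frac{2\sqrt L}{1-\gamma}\le2LB.\qquad\blacksquare$$

## B The Constant in Theorem 1 (1)

This appendix is not used in the proofs above. Fix $\gamma$, and suppose that Theorem 1 (1) holds with last term $c/(\beta(1-\gamma)^2)$. We show that $c\ge1$, by adapting the chain of Bertsekas and Tsitsiklis (1996, Example 6.4) to the Boltzmann rule with an exact critic.

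The states are $0,\dots,T$. At state $i$, one action *moves* to $\max(i-1,0)$ with reward $1$, and $q$ identical actions *stay* at $i$ with reward $\gamma^i$. Every state has optimal value $1/(1-\gamma)$. For a given policy, let $J(i)$ be the amount by which its value at $i$ falls short of this. At $i\ge1$, the $Q$-value of moving exceeds that of staying by
$$\Delta(i)=1-\gamma^i+\gamma\big(J(i)-J(i-1)\big).$$

Choose $\theta\in(1-\gamma,1-\gamma^2)$. Set $\beta=1/(\gamma\theta)$ and $\beta_t=\log(q+1)/\theta$, so that Condition 1 holds. The next policy stays at $i$ with odds $q(q+1)^{-\Delta(i)/\theta}$. Let $q\to\infty$. In the limit, the next policy stays where $\lim\Delta(i)<\theta$ and moves where $\lim\Delta(i)>\theta$.

We claim that for $0\le t<T$, in the limit, $\pi_{t+1}$ stays at $t$ and moves at every $i>t$.

- The uniform policy $\pi_0$ stays everywhere in the limit, so $J(i)\to(1-\gamma^i)/(1-\gamma)$ and $\Delta(i)\to1>\theta$. Since state $0$ is absorbing, this proves the claim for $t=0$.
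- If the claim holds for $t$, then under $\pi_{t+1}$ we have $J(i)\to\gamma^{i-t}(1-\gamma^t)/(1-\gamma)$ for $i\ge t$. Hence $\Delta(i)\to1-\gamma^{i-t}$ for $i>t$. This limit is below $\theta$ at $i=t+1$ and above $\theta$ at larger $i$, which proves the claim for $t+1$.

At state $T-1$ and a staying action, $Q^*-Q^{\pi_T}$ equals $\gamma J(T-1)$. Since $N_2=0$, the assumed bound gives
$$\frac{\gamma(1-\gamma^{T-1})}{1-\gamma}\le\frac{\gamma^{T+1}}{1-\gamma}+\frac{c\gamma\theta}{(1-\gamma)^2}.$$
Letting $T\to\infty$ and then $\theta\downarrow1-\gamma$ yields $c\ge1$. In particular, $c=2\gamma$ is impossible when $\gamma<1/2$.

The same conclusion holds for Theorem 3. For fixed $T$ and $q$, the Boltzmann iterates depend continuously on the transition probabilities and on the critic errors. A strict violation therefore persists when we add a small probability of restarting at a uniform state, which ensures Assumption 1 for uniform $\pi_b$. With $\Phi=I$ and $\lambda\equiv1$, taking $\alpha$ small and then $K$ large makes both (6) and the expected critic errors arbitrarily small.
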